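\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\xs}{x^{\star}}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{Pointwise Rates for Stochastic Subgradient Flows in Hilbert Spaces:\\
No Logarithm in Continuous Time,\\ a Logarithm for the Gaussian Euler Scheme}
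\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subgradient flow of a convex function $F$ satisfies $F(x(t))-\min F=O(1/t)$ at every time. Under noise, and without smoothness or growth conditions, the known rates concern time averages. We prove that for additive Brownian noise with any trace-class covariance, averaging is unnecessary and no logarithm is lost. For every $t>0$, with probability at least $1-\delta$,
\[
F(X(t))-\min F\le \frac{2\dist(X_0,\argmin F)^2}{t}+4\nr{\sigma}_{\rm HS}^2\log\frac e\delta .
\]
The dimension and the regularity of $F$ play no role. The estimate extends to vanishing noise and to Tikhonov regularization, and for Lipschitz state-dependent noise we find the exact order of the loss in expectation. We then show that time discretization destroys this property. With i.i.d.\ Gaussian noise and step $1/\sqrt n$, the implicit Euler scheme on a $1$-Lipschitz convex function can have error of order $\log n/\sqrt n$ after $n$ steps, while the flow that it discretizes has error at most $9/(8\sqrt n)$. The same logarithm occurs for gradient descent with step $1/L$ and Gaussian noise on an $L$-smooth convex function.
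\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $\HH$ be a separable real Hilbert space, and consider
\begin{equation}\tag{P}
\min_{x\in\HH}F(x)
\end{equation}
under the assumption
\begin{equation}\label{H0}\tag{$\mathrm H_0$}
F:\HH\to\R\cup\{+\infty\}\text{ is proper, lsc and convex},\qquad \mathcal S_F:=\argmin F\neq\emptyset .
\end{equation}
By the regularizing effect of Br\'ezis \cite{Br}, the solution of $\dot x\in-\partial F(x)$ satisfies
\[
F(x(t))-\min F\le\frac{\dist(x_0,\mathcal S_F)^2}{2t}.
\]
The proof first bounds the time average of $F(x(s))$, and then uses that $F(x(s))$ decreases.

Maulen-Soto, Fadili and Attouch \cite{MFA} model noisy subgradients by the stochastic differential inclusion
\begin{equation}\label{SDI}\tag{SDI-TA}
dX(t)\in-\partial F(X(t))\,dt-\varepsilon(t)X(t)\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=X_0 .
\end{equation}
Here $W$ is a cylindrical Brownian motion, $\sigma$ takes Hilbert--Schmidt values, and $\varepsilon\ge0$ is a Tikhonov parameter. We write (SDI) when $\varepsilon\equiv0$.

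The first half of Br\'ezis' argument survives the noise. If $\nr\sigma_{\rm HS}\le\sigma_*$, the time average of $\EE F(X(s))-\min F$ along (SDI) is $O(t^{-1}+\sigma_*^2)$. The second half fails, since $F(X(s))$ does not decrease and its It\^o correction involves the Hessian of $F$. Table~1 of \cite{MFA} lists the rate $t^{-1}+\sigma_*^2$ for $\EE F(X(t))-\min F$, but for a merely convex $F$ it is proved there only for averages.

The model is motivated by stochastic gradient methods, whose last iterate is often worse than the average by a logarithmic factor. This leads to two questions. Does $X(t)$ itself obey the averaged rate? If so, does an Euler scheme driven by the same Brownian motion obey it too?

\subsection{Contributions}

For additive noise, we answer the first question positively and the second negatively.

Theorem~\ref{thm:mean} gives the pointwise rate in expectation. For constant $\sigma$, the bound exceeds the averaged one by only $\nr\sigma_{\rm HS}^2/8$. Theorem~\ref{thm:tail} shows that the error has an exponential tail at every time, with universal constants and the optimal order in the confidence level. Both results allow vanishing noise and a Tikhonov term. For a diffusion term that is $L_0$-Lipschitz in the state, Theorem~\ref{thm:mult} and Remark~\ref{rem:sharp} show that the loss is of order $\log(1+L_0^2t)$.

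Theorem~\ref{thm:euler} shows that the implicit Euler scheme loses a full factor $\log n$. In this example the step is constant, the noise is additive, i.i.d.\ and Gaussian, and there is no subgradient to select. The gap with the flow therefore comes from the discretization alone.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Dynamic}&\textbf{Noise}&\textbf{Expected error at time $t$}\\\hline
(SDI)&constant $\sigma$&$t^{-1}+\sigma_*^2$\\\hline
(SDI)&$\sigma(t)$ and $t\sigma'(t)$ square-integrable&$t^{-1}$\\\hline
\eqref{SDI}, $\varepsilon=(1+t)^{-r}$, $0<r<1$&$\sigma=(1+t)^{-r/2}\sigma_0$&$t^{-r}$\\\hline
(SDI)&$L_0$-Lipschitz $\sigma(x)$&$t^{-1}+\sigma_*^2\log(e+L_0^2t)$\\\hline
Implicit Euler, $n$ steps&constant $\sigma$&can be $\gtrsim\sigma_*^2\log n$\\\hline
\end{tabular}
\caption{Pointwise rates obtained under \eqref{H0}.}
\end{table}

\subsection{Relation to prior work}

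In continuous time, It\^o's formula applied to an $L$-smooth objective gives pointwise rates with an error of order $Lt^{-1}\int_0^ts\nr{\sigma(s)}_{\rm HS}^2ds$; see \cite{MFA0}. For constant noise this error grows with $t$, and it has no limit as $L\to\infty$. The pointwise rates proved in \cite{MFA} require strong convexity, or smoothness and a Tikhonov term. Well-posedness is studied in \cite{Pe,GT,GPS}. When the noise is isotropic and the dimension is finite, the law of $X(t)$ follows the Wasserstein gradient flow of a free energy \cite{AGS}. This structure is not available for a general covariance.

In discrete time, the bound $O(\log n/\sqrt n)$ for the last iterate is due to Shamir and Zhang \cite{SZ}. See \cite{LZ} for composite problems and \cite{GCKP,ASSK} for smooth losses. For the explicit subgradient method, the logarithm is necessary even without noise \cite{HLPR,ZG}. That obstruction disappears for proximal steps and for gradient steps of length $1/L$, which are descent steps. Exact worst-case bounds over oracles of bounded variance, where the law of the noise may change from step to step, are discussed in \cite{CR}. For additive i.i.d.\ noise in dimension one, the subgradient method loses no logarithm with constant steps \cite{BCCP}, and loses one with decreasing steps \cite{BCC}. We know of no earlier lower bound for the proximal scheme with a constant step and a fixed Gaussian noise.

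Our upper bounds compare $X$ with a time-dilated copy of itself. Rescaling time to obtain regularizing effects goes back to B\'enilan and Crandall \cite{BC}. Wasserstein comparisons of a reversible diffusion at two different times appear in \cite{Ku,EKS}. The proof of Theorem~\ref{thm:mult} also uses the suffix averages of \cite{SZ}. For the lower bound we prescribe a trajectory and interpolate it by a supremum of affine functions, as in \cite{THG,HLPR}. The additional difficulty is that one function must serve for all typical realizations of the noise.

\subsection{Organization of the paper}

Section~\ref{sec:not} fixes the setting and reduces the upper bounds to smooth objectives. Section~\ref{sec:mean} treats rates in expectation, and Section~\ref{sec:tail} rates with high probability. Section~\ref{sec:euler} contains the lower bound for the Euler scheme. Two auxiliary lemmas are proved in Appendix~\ref{app}.

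\section{Notation and Preliminaries}\label{sec:not}

The process $W$ is a cylindrical Brownian motion on a separable Hilbert space $\KK$, and $X_0\in L^2(\Omega;\HH)$ is $\mathcal F_0$-measurable. For an operator in the Hilbert--Schmidt class $\mathcal L_2(\KK;\HH)$, $\nr\cdot$ denotes the Hilbert--Schmidt norm. A function is called \emph{smooth} if it has a globally Lipschitz gradient. We use without comment the standard theory of stochastic equations with Lipschitz coefficients: uniqueness in law, moment bounds and the strong Markov property \cite{DZ}.

We fix $\xs\in\mathcal S_F$ and put $D^2=\EE\nr{X_0-\xs}^2$. In all proofs we normalize $\min F=0$ and write $u(t)=\EE F(X(t))$. Except in Section~\ref{sec:mult}, the noise is additive and we assume
\begin{equation}\label{H}\tag{H}
\begin{cases}
\sigma\in C^1(\R_+;\mathcal L_2(\KK;\HH));\\
\varepsilon\in C^1(\R_+)\text{ is identically zero or positive, and }|\varepsilon(t)+t\varepsilon'(t)|\le\varepsilon(t).
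\end{cases}
\end{equation}
This allows $\varepsilon(t)=c(1+t)^{-r}$ with $0\le r\le2$. The size of the two perturbations is measured by
\[
b(t)=\nr{\sigma(t)}^2+\varepsilon(t)\nr{\xs}^2,\qquad B(t)=\int_0^tb(s)\,ds .
\]

\begin{definition}
A solution of \eqref{SDI} is a continuous adapted process $X$ for which there is a progressively measurable process $\zeta$ such that, almost surely, $\zeta\in L^2_{\rm loc}(\R_+;\HH)$, $\zeta(t)\in\partial F(X(t))$ for a.e.\ $t$, and
\[
X(t)=X_0-\int_0^t\big(\zeta(s)+\varepsilon(s)X(s)\big)ds+\int_0^t\sigma(s,X(s))\,dW(s).
\]
\end{definition}

This is the notion used in \cite{Pe,MFA}, where existence is obtained, for instance, when $F$ is the sum of a smooth and a Lipschitz convex function. Our estimates hold for every solution.

For $\mu>0$, let $F_\mu$ be the Moreau envelope of $F$. It is smooth and convex, and has the same minimum and minimizers as $F$. Let $X_\mu$ solve \eqref{SDI} with $F_\mu$ in place of $F$.

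\begin{lemma}\label{lem:red}
Assume \eqref{H0}. Suppose that \eqref{H} holds, or that $\varepsilon\equiv0$ and $\sigma=\sigma(x)$ is bounded and Lipschitz. If $X$ is a solution and $t\ge0$, then $X_\mu(t)\to X(t)$ in probability as $\mu\downarrow0$. Along a sequence $\mu\downarrow0$, we have $F(X(t))\le\liminf F_\mu(X_\mu(t))$ a.s.
\end{lemma}

The proof is in Appendix~\ref{app}. By Fatou's lemma, \emph{it suffices to prove Theorems~\ref{thm:mean}, \ref{thm:mult} and \ref{thm:tail} for smooth $F$}. These theorems then also hold for any generalized solution defined as a limit in probability of the $X_\mu$.

\section{Pointwise convergence rates in expectation}\label{sec:mean}

\subsection{Additive noise}

\begin{theorem}\label{thm:mean}
Assume \eqref{H0} and \eqref{H}. Every solution of \eqref{SDI} satisfies, for all $t>0$,
\begin{equation}\label{eq:mean}
\EE F(X(t))-\min F\le\frac1{2t}\Big(D^2+B(t)+\frac14\int_0^t\nr{\sigma(s)+2s\sigma'(s)}^2ds\Big).
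\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, $\EE F(X(t))-\min F$ is
\begin{enumerate}
\item[\rm(i)] at most $\frac{D^2}{2t}+\frac58\nr\sigma^2$, if $\varepsilon\equiv0$ and $\sigma$ is constant;
\item[\rm(ii)] $O(t^{-1})$, if $\varepsilon\equiv0$ and both $\sigma(t)$ and $t\sigma'(t)$ are square-integrable;
\item[\rm(iii)] $O(t^{-r})$, if $\varepsilon(t)=(1+t)^{-r}$ with $0<r<1$ and $\sigma(t)=(1+t)^{-\alpha/2}\sigma_0$ with $\alpha\ge r$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:abs}
For $F(x)=|x|$ on $\R$ and constant $\sigma$, the stationary law of $F(X)$ is exponential with mean $\sigma^2/2$. So the constant $5/8$ in (i) cannot be lowered below $1/2$. In \cite{MFA}, the rate in (iii) is obtained for $C^2$ objectives with an error bound, when $\alpha>1$ and $\alpha\ge2r$.
\end{remark}

Let $F$ be smooth. For $\lambda>1$, put $\varepsilon^\lambda(s)=\lambda\varepsilon(\lambda s)$ and $\sigma^\lambda(s)=\sqrt\lambda\,\sigma(\lambda s)$. Define $X^\lambda$, with the same Brownian motion as $X$, by
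\[
dX^\lambda=-\lambda\nabla F(X^\lambda)\,ds-\varepsilon^\lambda X^\lambda ds+\sigma^\lambda dW,\qquad X^\lambda(0)=X_0 .
\]
The process $s\mapsto X(\lambda s)$ solves this equation with $\lambda^{-1/2}W(\lambda\,\cdot)$ in place of $W$. Hence
\begin{equation}\label{eq:law}
X^\lambda(s)\text{ and }X(\lambda s)\text{ have the same law.}
\end{equation}
Theorem~\ref{thm:mean} follows from the next estimate. Its first term will be needed in Section~\ref{sec:tail}.

\begin{proposition}\label{prop:dil}
Assume \eqref{H0} and \eqref{H}, with $F$ smooth. Then, for $t>0$,
\[
\limsup_{\lambda\downarrow1}\frac{\EE\nr{X^\lambda(t)-X(t)}^2}{(\lambda-1)^2}+2t\,u(t)\le D^2+B(t)+\frac14\int_0^t\nr{\sigma+2s\sigma'}^2ds .
\]
\end{proposition}

\begin{proof}
The function $u$ is finite and continuous, because $F$ is continuous with at most quadratic growth. Applying the gradient inequality at $x$ and at $y$ gives
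\begin{equation}\label{eq:two}
-\ip{\nabla F(x)-\lambda\nabla F(y)}{x-y}\le(\lambda-1)\big(F(x)-F(y)\big).
\end{equation}
If $\varepsilon>0$, Young's inequality gives
\[
-\ip{\varepsilon x-\varepsilon^\lambda y}{x-y}=-\varepsilon\nr{x-y}^2+(\varepsilon^\lambda-\varepsilon)\ip y{x-y}\le\frac{(\varepsilon^\lambda-\varepsilon)^2}{4\varepsilon}\nr y^2 .
\]
If $\varepsilon\equiv0$, this term is absent. By It\^o's formula and \eqref{eq:law},
\begin{align*}
\frac12\EE\nr{X^\lambda(t)-X(t)}^2\le{}&(\lambda-1)\int_0^t\big(u(s)-u(\lambda s)\big)ds\\
&+\int_0^t\frac{(\varepsilon^\lambda-\varepsilon)^2}{4\varepsilon}\,\EE\nr{X(\lambda s)}^2ds+\frac12\int_0^t\nr{\sigma^\lambda-\sigma}^2ds .
\end{align*}
At $\lambda=1$, the function $\lambda\mapsto\int_0^tu(\lambda s)ds=\lambda^{-1}\int_0^{\lambda t}u$ has derivative $tu(t)-\int_0^tu$. The difference quotients of $\varepsilon^\lambda$ and $\sigma^\lambda$ converge, uniformly on $[0,t]$, to $\varepsilon+s\varepsilon'$ and $\frac12(\sigma+2s\sigma')$. Divide by $(\lambda-1)^2$ and let $\lambda\downarrow1$. Calling $V$ the upper limit in the statement and using \eqref{H}, we get
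\begin{equation}\label{eq:d1}
\frac V2+tu(t)\le\int_0^tu\,ds+\frac14\int_0^t\varepsilon\,\EE\nr X^2ds+\frac18\int_0^t\nr{\sigma+2s\sigma'}^2ds .
\end{equation}
Next, apply It\^o's formula to $\frac12\nr{X-\xs}^2$. Since $\ip{\nabla F(x)}{x-\xs}\ge F(x)$ and $\ip x{x-\xs}\ge\frac12\nr x^2-\frac12\nr{\xs}^2$,
\begin{equation}\label{eq:erg}
\int_0^tu\,ds+\frac12\int_0^t\varepsilon\,\EE\nr X^2ds\le\frac{D^2+B(t)}2 .
\end{equation}
Inserting \eqref{eq:erg} into \eqref{eq:d1} finishes the proof.
\end{proof}

\subsection{State-dependent noise}\label{sec:mult}

\begin{theorem}\label{thm:mult}
Assume \eqref{H0}. Let $\sigma=\sigma(x)$ be $L_0$-Lipschitz, with $L_0>0$ and $\nr{\sigma(x)}\le\sigma_*$ for all $x$. Every solution of {\rm(SDI)} satisfies, for all $t>0$,
\[
\EE F(X(t))-\min F\le e\Big(\frac{D^2}{2t}+\frac34\sigma_*^2+\frac12\sigma_*^2\log(1+2L_0^2t)\Big).
\]
\end{theorem}

\begin{proof}
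Let $F$ be smooth, and define $X^\lambda$ with diffusion term $\sqrt\lambda\,\sigma(X^\lambda)$. Then \eqref{eq:law} still holds, and
\[
\tfrac12\nr{\sigma(x)-\sqrt\lambda\,\sigma(y)}^2\le L_0^2\nr{x-y}^2+(\sqrt\lambda-1)^2\sigma_*^2 .
\]
Put $w(s)=e^{-2L_0^2s}$. It\^o's formula for $\frac w2\nr{X-X^\lambda}^2$ and \eqref{eq:two} give, for $h>0$,
\[
0\le(\lambda-1)\int_0^hw(s)\big(u(s)-u(\lambda s)\big)ds+(\sqrt\lambda-1)^2\sigma_*^2h .
\]
At $\lambda=1$, the derivative of $\int_0^hw(s)u(\lambda s)ds$ is $hw(h)u(h)-\int_0^h(w+sw')u\,ds$. Since $w+sw'\le1$ and $u\ge0$, we obtain $hw(h)u(h)\le\int_0^hu+\sigma_*^2h/4$.

Let $h_0=\min(t,1/(2L_0^2))$ and $\bar u(h)=h^{-1}\int_{t-h}^tu$. The last inequality, applied to the process restarted at time $t-h_0$, yields
\[
u(t)\le e\big(\bar u(h_0)+\sigma_*^2/4\big).
\]
It\^o's formula for $\frac12\nr{X(s)-X(t-h)}^2$ on $[t-h,t]$ gives $\bar u(h)-u(t-h)\le\sigma_*^2/2$. This says that $\bar u'(h)\ge-\sigma_*^2/(2h)$, so $\bar u(h_0)\le\bar u(t)+\frac12\sigma_*^2\log(t/h_0)$. Finally, $\bar u(t)\le D^2/(2t)+\sigma_*^2/2$ as in \eqref{eq:erg}.
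\end{proof}

\begin{remark}[The logarithm is necessary]\label{rem:sharp}
For $q>0$, consider the unit vector
\begin{equation}\label{eq:h}
h_q(\ell)=\sqrt{2q}\,e^{-q\ell}\quad\text{of }L^2(\R_+,d\ell),\qquad\text{for which}\quad\nr{\partial_qh_q}=\frac1{2q}.
\end{equation}
Let $0<\tau<T$, $\KK=\R$ and $\HH=\R\oplus L^2(\R_+)$. Take
\[
F(c,y)=\frac{|c|}{\sqrt T}+\frac12\int_0^\infty\ell\,y(\ell)^2d\ell,\qquad\sigma(c,y)=\big(0,h_{\max(\sqrt Tc,\tau)}\big),\qquad X_0=(\sqrt T,0).
\]
Then $\sigma_*=1$, $D^2=T$ and $L_0=\sqrt T/(2\tau)$. On $[0,T]$, the first coordinate equals $(T-t)/\sqrt T$ and the second solves a linear equation. Therefore, with $q=\max(s,\tau)$,
\[
\EE F(X(T))=\int_0^T\frac{q\,ds}{4(q+s)^2}\ge\frac1{16}\log\frac T\tau=\frac1{32}\log(4L_0^2T).
\]
Along this solution, $\sigma$ is a deterministic function of time. So the example also shows that some control of $\sigma'$ is needed in \eqref{eq:mean}.
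\end{remark}

\section{Pointwise convergence rates with high probability}\label{sec:tail}

We now add a slow variation condition on the noise:
\begin{equation}\label{H1}\tag{$\mathrm H_1$}
\nr{\sigma(t)+2t\sigma'(t)}\le\nr{\sigma(t)}\qquad\text{for all }t\ge0 .
\end{equation}
It holds for $\sigma(t)=(1+t)^{-\alpha/2}\sigma_0$ with $0\le\alpha\le2$. Under \eqref{H} and \eqref{H1} we have $\varepsilon'\le0$ and $\ip\sigma{\sigma'}\le0$, so $b$ is non-increasing. By convexity of the norm, both assumptions are inherited by $\sigma(t_1+\cdot)$ and $\varepsilon(t_1+\cdot)$ for every $t_1\ge0$.

\begin{theorem}\label{thm:tail}
Assume \eqref{H0}, \eqref{H} and \eqref{H1}. Let $X$ be a solution of \eqref{SDI} with deterministic $X_0$, and let $t>0$ and $\delta\in\,]0,1[$. Each of the following holds with probability at least $1-\delta$:
\begin{enumerate}
\item[\rm(i)] $\displaystyle F(X(t))-\min F\le\frac{2D^2}t+4\,b(0)\log\frac e\delta$;
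\item[\rm(ii)] $\displaystyle F(X(t))-\min F\le\frac1t\Big(8D^2+24\,B(t)\log\frac{2e}\delta\Big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Item (i) is meant for constant noise, and item (ii) for vanishing noise. By the example in Remark~\ref{rem:abs}, the term $\nr\sigma^2\log(1/\delta)$ is necessary.
\end{remark}

The proof uses the squared distance to the sublevel set $C_r=[F\le r]$ as an anchor function, for all $r\ge0$ at once. Put
\[
m_r(s)=\tfrac12\EE\dist(X(s),C_r)^2 .
\]
We denote by $m_r^+(s)$ the upper right Dini derivative of $m_r$ at $s$.

\begin{lemma}\label{lem:level}
Assume \eqref{H0} and \eqref{H}, with $F$ smooth, $\min F=0$ and $X_0$ deterministic. For $r,s\ge0$,
\begin{equation}\label{eq:level}
m_r^+(s)\le-\EE\big(F(X(s))-r\big)_++\tfrac12b(s)\,\PP\big(F(X(s))\ge r\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $C_r$, and let $\phi=\frac12\dist(\cdot,C_r)^2$. The function $\phi$ is convex, and $\nabla\phi=I-\Pi$ is $1$-Lipschitz. Both $\phi$ and $\nabla\phi$ vanish on $C_r$. Hence
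\[
\phi(x+h)\le\phi(x)+\ip{x-\Pi x}h+\tfrac12\nr h^2\big(\one_{F(x)\ge r}+\one_{F(x)<r<F(x+h)}\big).
\]
Take $x=X(s)$ and $h=X(s+\tau)-X(s)$. As $\tau\downarrow0$, the last indicator tends to $0$ a.s., while $\nr h^2/\tau$ stays bounded in $L^2(\Omega)$. Taking expectations and dividing by $\tau$, we get
\[
m_r^+(s)\le-\EE\ip{x-\Pi x}{\nabla F(x)+\varepsilon(s)x}+\tfrac12\nr{\sigma(s)}^2\,\PP(F(x)\ge r).
\]
For $x\notin C_r$, convexity gives $\ip{x-\Pi x}{\nabla F(x)}\ge F(x)-r$. Since $\xs\in C_r$, we also have $\ip{x-\Pi x}{\Pi x-\xs}\ge0$, and so
\[
\ip{x-\Pi x}x\ge\nr{x-\Pi x}^2+\ip{x-\Pi x}{\xs}\ge-\tfrac14\nr{\xs}^2 .
\]
This proves \eqref{eq:level}.
\end{proof}

The function $m_r$ is continuous and the right-hand side of \eqref{eq:level} is locally bounded, so \eqref{eq:level} can be integrated in time. We also need the following exponential moment bound, proved in Appendix~\ref{app}.

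\begin{lemma}\label{lem:exp}
In the setting of Lemma~\ref{lem:level}, let $\bar b\ge b$ be continuous on $[0,t]$. Put $\bar B(s)=\int_0^s\bar b$ and assume $\bar B(t)>0$. Then
\[
\EE\exp\Big(\frac{\nr{X(t)-\xs}^2}{4\bar B(t)}+\int_0^t\frac{F(X(s))}{\bar B(t)+\bar B(s)}\,ds\Big)\le\sqrt2\,\exp\Big(\frac{D^2}{2\bar B(t)}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $F$ be smooth. If $b(0)=0$, then $b\equiv0$, the process is deterministic, and Theorem~\ref{thm:mean} applies. So let $b(0)>0$.

(i) Divide time by $t$, space by $\sqrt{tb(0)}$, and $F$ by $b(0)$. This preserves the assumptions and reduces us to $t=1$ and $b\le1$. Write $a=D^2$.

\emph{Step 1: processes started in a sublevel set.} Suppose that the process starts at a time $s_0\le1$ from a point of $C_{r_0}$. Put $\Phi(r)=\int_{s_0}^1\EE(F(X(s))-r)_+ds$. For $r\ge r_0$, integrating \eqref{eq:level} gives
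\[
m_r(1)+\Phi(r)\le\frac12\int_{s_0}^1\PP(F(X(s))\ge r)\,ds .
\]
The right-hand side is at most $\frac12$, and it equals $-\frac12\Phi'(r)$ for a.e.\ $r$. Thus $\Phi(r)\le\frac12e^{-2(r-r_0)}$.

Since $m_r(1)$ is non-increasing in $r$, integration over $[r-\frac12,r]$ gives $m_r(1)\le\Phi(r-\frac12)$ when $r\ge r_0+\frac12$. Together with $m_r(1)\le\frac12$, this shows that
\begin{equation}\label{eq:s1}
m_r(1)\le\tfrac e2\,e^{-2(r-r_0)}\qquad\text{for all }r\ge r_0 .
\end{equation}

\emph{Step 2: the distance to high sublevel sets.} We return to the process started at $X_0$. Let $\tau$ be its hitting time of $C_{r_0}$. On $\{\tau\le1\}$ we use \eqref{eq:s1} and the strong Markov property. On $\{\tau>1\}$ we have
\[
\int_0^1\frac{F(X(s))}{1+s}\,ds\ge r_0\log2,\qquad\frac12\dist(X(1),C_r)^2\le\frac2e\exp\Big(\frac{\nr{X(1)-\xs}^2}4\Big),
\]
and we use Lemma~\ref{lem:exp} with $\bar b=1$. For $r\ge r_0$ this gives
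\[
m_r(1)\le\frac e2\,e^{-2(r-r_0)}+\frac{2\sqrt2}e\,e^{a/2-r_0\log2}.
\]
With $r=a+y$ and $r_0=a+3y/4$, we obtain
\begin{equation}\label{eq:s2}
m_{a+y}(1)\le\tfrac52\,e^{-y/2}\qquad\text{for all }y\ge0 .
\end{equation}

\emph{Step 3: from distances to values.} By \eqref{eq:law}, the convexity of $\frac12\dist(\cdot,C_r)^2$ and the Cauchy--Schwarz inequality,
\[
m_r(\lambda)-m_r(1)\ge-\sqrt{2m_r(1)}\,\big(\EE\nr{X^\lambda(1)-X(1)}^2\big)^{1/2}.
\]
Proposition~\ref{prop:dil} and \eqref{H1} then give $m_r^+(1)\ge-\sqrt{2m_r(1)(a+5/4)}$.

Take $r=2a+y$ with $y\ge0$. By \eqref{eq:s2} and the inequality $5(a+5/4)e^{-a/2}\le9$, we have $m_r^+(1)\ge-3e^{-y/4}$. Put $\psi(y)=\EE(F(X(1))-2a-y)_+$. Then \eqref{eq:level} at $s=1$ yields
\[
\psi(y)\le\tfrac12\PP\big(F(X(1))\ge2a+y\big)+3e^{-y/4}.
\]
Hence $\psi(0)\le7/2$ and $\psi+\frac12\psi'\le3e^{-y/4}$ a.e. It follows that $\psi(y)\le\frac72e^{-y/4}$. By Markov's inequality,
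\[
\PP\big(F(X(1))>2a+y+4\big)\le\psi(y)/4\le e^{-y/4}.
\]
The choice $y=4\log(1/\delta)$ proves (i).

(ii) Apply Lemma~\ref{lem:exp} on $[0,t/2]$ with $\bar b=b$. With probability at least $1-\delta/2$,
\[
\nr{X(t/2)-\xs}^2\le2D^2+4B(t)\log(2\sqrt2/\delta).
\]
Now apply (i), conditionally on $X(t/2)$, to the process restarted at time $t/2$. With probability at least $1-\delta/2$,
\[
F(X(t))\le\frac4t\nr{X(t/2)-\xs}^2+4\,b(t/2)\log\frac{2e}\delta .
\]
Since $b$ is non-increasing, $b(t/2)\le2B(t)/t$, and (ii) follows.
\end{proof}

\section{The Euler scheme with Gaussian noise}\label{sec:euler}

\subsection{A logarithmic lower bound}

Let $\gamma>0$, and let $(\xi_k)$ be i.i.d.\ centered Gaussian vectors with covariance $\Sigma$. The implicit Euler scheme for (SDI) with $\sigma=(\gamma\Sigma)^{1/2}$ is
\begin{equation}\label{prox}\tag{S-Prox}
x_k=\prox_{\gamma F}(x_{k-1}-\gamma\xi_k).
\end{equation}

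\begin{theorem}\label{thm:euler}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\gamma>0$. There exist a finite-dimensional space $\HH$, a $1$-Lipschitz convex function $F:\HH\to\R$ with $\mathcal S_F\ne\emptyset$, a covariance $\Sigma$ of trace $1$, and a point $x_0$ with $\dist(x_0,\mathcal S_F)\le\gamma\sqrt n$, such that:
\begin{enumerate}
\item[\rm(i)] The scheme \eqref{prox} satisfies $\EE F(x_n)-\min F\ge c\,\gamma\log n$.
\item[\rm(ii)] Let $f=F_\gamma$, whose gradient is $L$-Lipschitz with $L=1/\gamma$. The iteration
\[
z_k=z_{k-1}-\gamma\big(\nabla f(z_{k-1})+\xi_k\big),\qquad z_0=x_0,
\]
satisfies $\EE f(z_n)-\min f\ge c\,\gamma\log n$.
\item[\rm(iii)] The solution of {\rm(SDI)} with $\sigma=(\gamma\Sigma)^{1/2}$ and $X_0=x_0$ satisfies $\EE F(X(n\gamma))-\min F\le\frac98\gamma$. The same holds for the flow of $f$.
\end{enumerate}
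\end{theorem}

\begin{remark}
For $\gamma=1/\sqrt n$, item (i) matches the order $\log n/\sqrt n$ of the upper bound in \cite{LZ}. The function and the dimension depend on $n$. Item (ii) concerns the step $1/L$ and makes no claim about the regime $\gamma L\to0$.
\end{remark}

Item (iii) is Corollary~\ref{cor}(i). The change $F\mapsto\gamma F(\cdot/\gamma)$ reduces (i) and (ii) to $\gamma=1$, which we assume from now on.

The idea is to make the scheme imitate the turning noise of Remark~\ref{rem:sharp}. In high dimension, the $\xi_k$ are almost orthonormal. The function $F$ will make the scheme keep a record of each $\xi_k$, in the direction $\xi_k\otimes\xi_k\otimes\xi_k$. A record carries a vector with four components, which depends on the age of the record and on a countdown $p$. One component accumulates energy as in Remark~\ref{rem:sharp}. Turning it violates the convexity inequality, and a second component compensates for this. The last two penalize any comparison between records of different ages.

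Throughout this section $n$ is large, and
\[
\eta=n^{-1/4},\qquad M=\lceil n^{1/4}\rceil,\qquad P=\lceil n^{3/4}\rceil,\qquad N=P+n .
\]
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Note that $1/M\le\eta$ and $M/P\le2\eta^2$. The countdown runs from $p=N$ to $p=P$.

\subsection{Frames and profiles}

A \emph{frame} is an orthonormal sequence $v=(v_j)_{j\ge0}$ in a fixed infinite-dimensional separable Hilbert space $\mathcal U$. A \emph{profile} is a square-summable sequence $a=(a(j))_{j\ge0}$ in a Hilbert space $E$. We write $|a(j)|$ for the norm in $E$, and $\nr a$ for the norm of the sequence. Put
\[
[a]_v=\sum_{j\ge0}a(j)\otimes v_j^{\otimes3}\in E\otimes\mathcal U^{\otimes3},\qquad\text{so that}\quad\nr{[a]_v}=\nr a .
\]
For two frames $v,v'$, let $K_{ij}=\ip{v_i}{v'_j}^3$. Bessel's inequality gives
\begin{equation}\label{eq:sub}
\sum_j|K_{ij}|\le1,\qquad\sum_i|K_{ij}|\le1 .
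\end{equation}
For two profiles $g,a$, set
\[
K(g,a)=\ip{[g]_v}{[a]_{v'}}=\sum_{i,j}K_{ij}\ip{g(i)}{a(j)},\qquad I(g,a)=\sum_j\ip{g(j)}{a(j)} .
\]
Each of $|K(g,a)|$ and $|I(g,a)|$ is at most
\begin{equation}\label{eq:three}
\min\Big\{\nr g\nr a,\ \sup_i|g(i)|\sum_j|a(j)|,\ \sum_i|g(i)|\,\sup_j|a(j)|\Big\}.
\end{equation}

Let $\omega_j=e^{-j/M}$. We measure the misalignment of the two frames by
\[
\mathcal M=I(\omega,\omega)-K(\omega,\omega)\ge0 .
\]

\begin{lemma}\label{lem:align}
Let $k_{ij}$, $\varphi_i$, $\psi_i$ be real numbers bounded by $C_0$ in absolute value, all equal to zero for $i>M$. Suppose that $k_{ij}\le\varphi_i+\psi_j+C_0(\omega_i-\omega_j)^2$ for all $i,j$. Then
\[
\sum_{i,j}K_{ij}k_{ij}\le\sum_i(\varphi_i+\psi_i)+4e^2C_0\,\mathcal M .
\]
\end{lemma}

\begin{proof}
Write $K=K^+-K^-$ entrywise. Put $r_i=1-\sum_jK^+_{ij}$ and $r'_j=1-\sum_iK^+_{ij}$. By \eqref{eq:sub}, $r'_j\ge0$ and $\sum_jK^-_{ij}\le r_i$. Expanding the square and dropping the contribution of $K^-$ gives
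\[
2\mathcal M\ge\sum_{i,j}K^+_{ij}(\omega_i-\omega_j)^2+\sum_i\omega_i^2(r_i+r'_i).
\]
On the other hand, the assumptions give
\[
\sum_{i,j}K_{ij}k_{ij}\le\sum_i(\varphi_i+\psi_i)+C_0\sum_{i,j}K^+_{ij}(\omega_i-\omega_j)^2+2C_0\sum_{i\le M}(r_i+r'_i).
\]
It remains to use that $\omega_i^2\ge e^{-2}$ for $i\le M$.
\end{proof}

In one step of the scheme, the countdown drops by one and each record ages by one. For a family of profiles $(a_p)$, the corresponding decrement is
\[
\mathsf Da_p(j)=a_{p+1}(j-1)-a_p(j),\qquad\text{where }a_{p+1}(-1)=0 .
\]
For integers $p,p'\in[P,N]$ and two frames $v,v'$, the convexity inequality will involve
\[
\Psi[a]=K(\mathsf Da_p,a_{p'})-I(\mathsf Da_p,a_p).
\]
This quantity is additive over orthogonal components of the profile.

\subsection{A profile that accumulates energy}

For $q>0$, consider in $L^2(\R_+,d\ell)$ the vector $h_q$ of \eqref{eq:h}, together with
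\[
w_q(\ell)=2\ell^{-5/2}\one_{\ell>q},\qquad\tilde w_q(\ell)=q\,\ell^{-3/2}\one_{\ell>q}.
\]
In $\mathcal E=L^2(\R_+)\oplus L^2(\R_+)$, put $Q_q=(q^2w_q,\frac12h_q)$ and $R_q=(\tilde w_q,0)$. For $q'\le q$ and $\rho=q'/q$, direct integration gives
\begin{equation}\label{eq:gram}
\begin{gathered}
\ip{w_q}{w_{q'}}=q^{-4},\qquad\ip{Q_q}{Q_{q'}}=\rho^2+\frac{\sqrt\rho}{2(1+\rho)},\qquad\ip{R_q}{R_{q'}}=\frac\rho2,\\
\ip{Q_q}{R_{q'}}=\frac23\rho,\qquad\ip{R_q}{Q_{q'}}=\frac23\rho^2 .
\end{gathered}
\end{equation}
In particular, $|Q_q-Q_{q'}|+|R_q-R_{q'}|\le C\sqrt{1-\rho}$.

Fix $\alpha\in C^\infty(\R_+)$ with $\alpha=0$ near $0$ and $\alpha=1$ on $[1,\infty[$. Put $\beta=-\alpha'/(2\int\alpha'^2)$, so that $\int\alpha'\beta=-\frac12$ and $\int\alpha\beta'=\frac12$. The path
\[
c_q(x)=\alpha(x)Q_q+\beta(x)R_q,\qquad x\ge0,
\]
starts at $0$ and equals $Q_q$ for $x\ge1$. We write $\dot c_q$ for its derivative in $x$.

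For integers $P\le p\le N+1$ and $j\ge0$, and with $q=p+j$, define
\begin{align*}
e_p(j)&=\tfrac12\one_{q\le2N}\,e^{-j\ell}h_q,& o_p(j)&=\big(p^2w_q,\ e_p(j)\big),\\
f_p(j)&=\big((2p+1)w_q,\ \Lambda e_p(j)\big),& s_p(j)&=o_p(j)+c_q(j/M)-Q_q .
\end{align*}
Here $\Lambda$ is multiplication by $e^\ell-1$. We have $\mathsf Do_p(j)=f_p(j)$ for $j\ge1$. The profile $s_p$ is the one we use. It satisfies $s_p(0)=0$, and $s_p(j)=o_p(j)$ for $j\ge M$.

The stored energy is $U_p=\frac12I(\Lambda e_p,e_p)\ge0$. Since $e^\ell-1\ge\ell$,
\begin{equation}\label{eq:U}
U_P\ge\sum_{q=P}^{2N}\frac q{16(2q-P)^2}\ge\frac1{64}\log\frac{2N}P\ge\frac{\log n}{256}.
\end{equation}
Applying \eqref{eq:three} to $\Lambda^{1/2}e_p$ and $\Lambda^{1/2}e_{p'}$ gives
\begin{equation}\label{eq:quad}
K(\Lambda e_p,e_{p'})\le U_p+U_{p'} .
\end{equation}

We record three elementary estimates:
\begin{align}
&|o_p(j)|+|s_p(j)|\le C,\qquad|f_p(j)|\le\frac C{p+j}&&\text{for all }j,\label{eq:e1}\\
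&|s_p(j)-c_p(j/M)|\le C\eta&&\text{for }j\le2M,\label{eq:e2}\\
&\sum_j\Big|\mathsf Ds_p(j)-f_p(j)+\frac1M\dot c_p(j/M)\Big|\le C\eta&&\text{for }p\le N.\label{eq:e3}
\end{align}
For \eqref{eq:e1}, use $|w_q|=q^{-2}$ and $e^\ell-1\le\ell e^\ell$. For \eqref{eq:e2}, note that when $j\le2M$ we have $q\le2N$, $|o_p(j)-Q_q|\le Cj/P$, and
\[
|Q_q-Q_p|+|R_q-R_p|\le C\sqrt{j/P}\le C\eta .
\]
In \eqref{eq:e3}, the term $j=0$ is $O(1/P)$ and the terms $j>M$ vanish. For $1\le j\le M$, we have $\mathsf Ds_p(j)-f_p(j)=c_q(\frac{j-1}M)-c_q(\frac jM)$, so each of these terms is $O(M^{-2}+\eta/M)$.

\begin{lemma}\label{lem:s}
There is an absolute constant $A$ such that, for all integers $p,p'\in[P,N]$ and all frames $v,v'$,
\[
\Psi[s]\le U_{p'}-U_p+\frac{A^2}M\,\mathcal M+C\eta .
\]
Moreover, $\nr{s_p}^2\le Cn$, $\nr{\mathsf Ds_p}\le C$ and $I(\mathsf Ds_p,s_p)\ge2U_p-C$.
\end{lemma}

\begin{proof}
Put $k_{ij}=-\ip{\dot c_p(i/M)}{s_{p'}(j)}$. We have $\sup_i|f_p(i)|\le C/P$ and $\sum_j|s_{p'}(j)-o_{p'}(j)|\le CM$. So \eqref{eq:three} and \eqref{eq:e3} give
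\begin{equation}\label{eq:split}
K(\mathsf Ds_p,s_{p'})=K(f_p,o_{p'})+\frac1M\sum_{i,j}K_{ij}k_{ij}+O(\eta).
\end{equation}
In the same way, using \eqref{eq:e2} and a Riemann sum for $\int\ip{\dot c_p}{c_p}=\frac12|Q_p|^2$,
\begin{equation}\label{eq:diag}
I(\mathsf Ds_p,s_p)=I(f_p,o_p)-\tfrac12|Q_p|^2+O(\eta).
\end{equation}

\emph{Step 1: the records of age at most $M$.} Let $\chi(x)=\int_x^\infty\ip{\dot c_p}{\dot c_{p'}}$. For $x,x'\ge0$,
\[
-\ip{\dot c_p(x)}{c_{p'}(x')-c_{p'}(x)}+\chi(x)-\chi(x')=\int_x^{x'}\ip{\dot c_p(y)-\dot c_p(x)}{\dot c_{p'}(y)}\,dy .
\]
This vanishes if $x,x'\ge1$. Otherwise it is at most $C\min(1,|x-x'|^2)$, and hence at most $C(e^{-x}-e^{-x'})^2$.

Take $x=i/M$ and $x'=j/M$, and replace $c_{p'}(j/M)$ by $s_{p'}(j)$. For $i>M$ this changes nothing. For $i\le M$ and $j\le2M$ it costs $C\eta$, by \eqref{eq:e2}. For $i\le M$ and $j>2M$ it costs a constant, which is at most $C(\omega_i-\omega_j)^2$. So Lemma~\ref{lem:align} applies with
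\[
\varphi_i=-\ip{\dot c_p(i/M)}{c_{p'}(i/M)}-\chi(i/M)+C\eta\one_{i\le M},\qquad\psi_j=\chi(j/M).
\]
After a Riemann sum, it gives an absolute constant $A$ such that
\begin{equation}\label{eq:young}
\frac1M\sum_{i,j}K_{ij}k_{ij}\le-\int_0^1\ip{\dot c_p}{c_{p'}}\,dx+\frac{A^2}M\mathcal M+C\eta .
\end{equation}
By the choice of $\alpha$ and $\beta$,
\[
\int_0^1\ip{\dot c_p}{c_{p'}}\,dx=\tfrac12\big(\ip{Q_p}{Q_{p'}}-\ip{Q_p}{R_{p'}}+\ip{R_p}{Q_{p'}}\big).
\]
Let $\rho=\min(p,p')/\max(p,p')$. From \eqref{eq:gram} and $(1-\sqrt\rho)^2/(1+\rho)\le(1-\rho)^2$, we get
\begin{equation}\label{eq:reg}
\tfrac12|Q_p|^2-\int_0^1\ip{\dot c_p}{c_{p'}}\,dx\le\frac{1-\rho^2}2+\frac{(1-\rho)^2}8\pm\frac{\rho(1-\rho)}3 .
\end{equation}
The sign is $+$ if $p'\le p$, and $-$ if $p'\ge p$.

\emph{Step 2: the term $K(f_p,o_{p'})$.} Let $S(p)=\sum_{q\ge p}q^{-4}=\frac13p^{-3}+O(p^{-4})$. We have $\ip{w_q}{w_{q'}}=\min(q^{-4},q'^{-4})$. Summing by rows or by columns and using \eqref{eq:sub}, we get
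\[
\sum_{i,j}K_{ij}\ip{w_{p+i}}{w_{p'+j}}\le S(\max(p,p')).
\]
Also, $I(f_p,o_p)=(2p+1)p^2S(p)+2U_p=\frac23+2U_p+O(1/P)$. With \eqref{eq:quad}, this yields
\begin{equation}\label{eq:old}
K(f_p,o_{p'})-I(f_p,o_p)\le U_{p'}-U_p+\frac CP+
\begin{cases}\frac23(\rho^2-1)&\text{if }p'\le p,\\[2pt]\frac23(\rho-1)&\text{if }p'\ge p.\end{cases}
\end{equation}

\emph{Step 3: cancellation.} We have the identities
\[
\frac23(\rho^2-1)+\frac{1-\rho^2}2+\frac{\rho(1-\rho)}3=-\frac{(1-\rho)^2}6=\frac23(\rho-1)+\frac{1-\rho^2}2-\frac{\rho(1-\rho)}3 .
\]
Since $\frac18<\frac16$, the estimates \eqref{eq:split}--\eqref{eq:old} add up to the bound on $\Psi[s]$.

The lower bound on $I(\mathsf Ds_p,s_p)$ follows from \eqref{eq:diag}. The bound on $\nr{\mathsf Ds_p}$ follows from \eqref{eq:e1} and \eqref{eq:e3}. Finally, $\nr{s_p}^2\le C(p^4S(p)+N+M)\le Cn$.
\end{proof}

\subsection{The objective function}

Let $E=\R\oplus\R\oplus\mathcal E$, and complete the profile to
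\[
a_p(j)=\big(2^{-j},\ A\omega_j,\ s_p(j)\big).
\]
We work in $\HH=\mathcal U\oplus(E\otimes\mathcal U^{\otimes3})$. Let $\theta,\kappa\in\,]0,\frac14]$ be constants to be chosen. With $Z(v)=\sum_j\theta^jv_j$, put
\[
Y(p,v)=\big(\theta Z(v),\ \kappa[a_p]_v\big),\qquad G(p,v)=\big((1-\theta)Z(v),\ \kappa[\mathsf Da_p]_v\big).
\]
These are the intended iterates and subgradients. Indeed, if $v^-=(v_1,v_2,\dots)$, then
\begin{equation}\label{eq:rec}
Y(p,v)+G(p,v)=Y(p+1,v^-)+(v_0,0).
\end{equation}

\begin{lemma}\label{lem:pair}
There are absolute constants $\theta,\kappa$ such that, for all integers $p,p'\in[P,N]$ and all frames $v,v'$,
\begin{equation}\label{eq:pair}
\kappa^2U_p+\ip{G(p,v)}{Y(p',v')-Y(p,v)}\le\kappa^2U_{p'}+C\eta,
\end{equation}
and
\begin{equation}\label{eq:size}
\nr{G(p,v)}\le1,\qquad\nr{Y(p,v)}^2\le n,\qquad\ip{G(p,v)}{Y(p,v)}\ge\kappa^2U_p .
\end{equation}
\end{lemma}

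\begin{proof}
Consider a scalar profile $g(j)=\tau^j$, with $0<\tau<1$, which does not depend on $p$. Its decrement is $\mathsf Dg(j)=(\tau^{-1}-1)g(j)-\tau^{-1}\one_{j=0}$. By \eqref{eq:sub}, $1-\sum_jK_{0j}\tau^j\le2(1-K_{00})$. Hence
\begin{equation}\label{eq:geo}
\Psi[g]\le-(\tau^{-1}-1)\big(I(g,g)-K(g,g)\big)+2\tau^{-1}(1-K_{00}).
\end{equation}
For $\tau=e^{-1/M}$, this gives
\[
\Psi[A\omega]\le-\frac{A^2}M\mathcal M+6A^2(1-K_{00}),
\]
which cancels the misalignment term in Lemma~\ref{lem:s}. For $\tau=\frac12$, we have $2^{-i-j}\le\frac25(4^{-i}+4^{-j})$ whenever $i\neq j$. With \eqref{eq:sub}, this gives
\[
I(g,g)-K(g,g)\ge\frac15\sum_j4^{-j}(1-K_{jj}).
\]
Let $\Delta_j=\nr{v_j-v'_j}^2$. Since $1+x+x^2\in[\frac34,3]$ for $|x|\le1$, we have $\frac38\Delta_j\le1-K_{jj}\le\frac32\Delta_j$. Adding the components of $a$, and setting $C_1=6+9A^2$, we get
\begin{equation}\label{eq:all}
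\Psi[a]\le U_{p'}-U_p+C\eta+C_1\Delta_0-\frac3{40}\sum_j4^{-j}\Delta_j .
\end{equation}

It remains to absorb $C_1\Delta_0$. We have $v_0-v'_0=Z(v)-Z(v')-\sum_{j\ge1}\theta^j(v_j-v'_j)$. By the Cauchy--Schwarz inequality,
\[
\Delta_0\le2\nr{Z(v)-Z(v')}^2+16\theta^2\sum_j4^{-j}\Delta_j .
\]
Fix $\theta$ such that $16C_1\theta^2\le3/40$. Since $\nr{Z(v)}^2=(1-\theta^2)^{-1}$ for every frame,
\[
\ip{G(p,v)}{Y(p',v')-Y(p,v)}=-\frac{\theta(1-\theta)}2\nr{Z(v)-Z(v')}^2+\kappa^2\Psi[a].
\]
So \eqref{eq:all} implies \eqref{eq:pair} as soon as $4C_1\kappa^2\le\theta(1-\theta)$.

Finally, Lemma~\ref{lem:s} and the formula for $\mathsf Dg$ give
\[
\nr G^2\le\frac{1-\theta}{1+\theta}+C\kappa^2,\qquad\nr Y^2\le\frac{\theta^2}{1-\theta^2}+C\kappa^2n,\qquad\ip GY\ge\frac\theta{1+\theta}+\kappa^2(2U_p-C),
\]
with $C$ independent of $\kappa$. Hence \eqref{eq:size} holds for a small enough absolute constant $\kappa$.
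\end{proof}

We need one more family of affine functions, with small slopes, to read off the final energy. Regard $\Lambda e_P$ as a profile in the last component of $E$, and put $\widehat G(v)=(0,\kappa[\Lambda e_P]_v)$. By \eqref{eq:e1}, $\nr{\widehat G(v)}^2\le C/P$. As in \eqref{eq:split}, replacing $s_{p'}$ by $o_{p'}$ in a pairing with $\Lambda e_P$ costs $O(M/P)$. So \eqref{eq:quad} and the definition of $U_P$ give
\begin{equation}\label{eq:hat}
\ip{\widehat G(v)}{Y(p',v')}\le\kappa^2(U_P+U_{p'})+C\eta,\qquad\ip{\widehat G(v)}{Y(P,v)}\ge2\kappa^2U_P-C\eta .
\end{equation}
Define
\[
F(x)=\max\Big\{0,\ \sup_{p,v}\big(\kappa^2U_p+\ip{G(p,v)}{x-Y(p,v)}\big),\ \sup_v\big(\ip{\widehat G(v)}x-\kappa^2U_P\big)\Big\}.
\]
The suprema run over all frames and all integers $p\in[P,N]$.

By \eqref{eq:size}, $F$ is convex and $1$-Lipschitz, and $F(0)=0=\min F$. By \eqref{eq:pair} and \eqref{eq:hat}, $F(Y(p,v))\le\kappa^2U_p+C\eta$. Thus $G(p,v)$ is an approximate subgradient at $Y(p,v)$:
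\begin{equation}\label{eq:approx}
F(x)\ge F(Y(p,v))+\ip{G(p,v)}{x-Y(p,v)}-C\eta\qquad\text{for all }x\in\HH .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:euler}}

Fix a frame $v^0$ whose orthogonal complement $\mathcal U_1$ in $\mathcal U$ is infinite-dimensional. Let $x_0=Y(N,v^0)$, so that $\dist(x_0,\mathcal S_F)\le\sqrt n$.

\emph{Step 1: orthonormal noise.} Let $\nu_1,\dots,\nu_n\in\mathcal U_1$ be orthonormal. Define $\bar x_0=x_0$ and $\bar x_k=\prox_F(\bar x_{k-1}+(\nu_k,0))$. Then
\[
\bar x_k+\Gamma_k=\bar x_{k-1}+(\nu_k,0)\qquad\text{with }\Gamma_k\in\partial F(\bar x_k).
\]
Consider the frames $v^k=(\nu_k,\dots,\nu_1,v^0_0,v^0_1,\dots)$. Put $G_k=G(N-k,v^k)$ and $d_k=\bar x_k-Y(N-k,v^k)$.

By \eqref{eq:rec}, $d_k=d_{k-1}-(\Gamma_k-G_k)$. By \eqref{eq:approx} and the subgradient inequality at $\bar x_k$, we have $\ip{\Gamma_k-G_k}{d_k}\ge-C\eta$. Therefore
\[
\nr{d_k}^2\le\ip{d_{k-1}}{d_k}+C\eta,\qquad\text{and hence}\qquad\nr{d_k}^2\le\nr{d_{k-1}}^2+2C\eta .
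\]
Since $d_0=0$, we get $\nr{d_n}^2\le Cn\eta\le CP$. Now \eqref{eq:hat} and \eqref{eq:U} give
\[
F(\bar x_n)\ge\ip{\widehat G(v^n)}{\bar x_n}-\kappa^2U_P\ge\kappa^2U_P-C\eta-\frac{C\nr{d_n}}{\sqrt P}\ge\frac{\kappa^2}{256}\log n-C .
\]

\emph{Step 2: Gaussian noise.} Let $\Sigma$ be $1/d$ times the orthogonal projection onto a $d$-dimensional subspace of $\mathcal U_1$, with $d\ge n$. Neither $F$ nor $x_0$ depends on $d$.

As $d\to\infty$, the Gram matrix of $\xi_1,\dots,\xi_n$ tends to the identity in probability. So for large $d$, the Gram--Schmidt orthonormalization $(\nu_k)$ of $(-\xi_k)$ satisfies $\sum_k\nr{\xi_k+\nu_k}\le1$ with probability at least $\frac12$. On this event $\nr{x_n-\bar x_n}\le1$, because $\prox_F$ is nonexpansive. Since $F$ is nonnegative and $1$-Lipschitz,
\[
\EE F(x_n)\ge\frac{\kappa^2}{512}\log n-C .
\]

\emph{Step 3: finite dimension.} Choose increasing finite-dimensional subspaces $\HH_m$ with dense union in $\HH$, all containing $x_0$ and the range of $\Sigma$. The restriction $F|_{\HH_m}$ is convex, $1$-Lipschitz and minimal at $0$.

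If $y_m\in\HH_m$ and $y_m\to y$, then $\prox_{F|_{\HH_m}}(y_m)\to\prox_F(y)$. This follows from the continuity of $F$ and the strong convexity of the proximal problem. So the iterates in $\HH_m$ converge pathwise to those in $\HH$. By Fatou's lemma, (i) holds in $\HH_m$ for large $m$.

\emph{Step 4: the smooth case.} We work in $\HH_m$, with $f=F_1$. Since $\nabla f=I-\prox_F$, the iteration in (ii) reads $z_k=\prox_F(z_{k-1})-\xi_k$. As $F$ is $1$-Lipschitz, $\nr{\prox_F(z)-z}\le1$ for all $z$, and $f\ge F-\frac12$.

By induction, $\nr{\prox_F(z_k)-x_k}\le1$ for all $k$. Hence $\nr{z_n-x_n}\le2$, and $f(z_n)\ge F(x_n)-\frac52$. This proves (ii), after adjusting $c$ and $n_0$.\qed

\section{Conclusion, Perspectives}

Under slowly varying additive Brownian noise, the subgradient flow keeps the regularizing effect of the deterministic flow. At each time the error has the order of the averaged bound and an exponential tail, whatever the dimension and the regularity of $F$. This property belongs to continuous time. It can fail by a full logarithm for the implicit Euler scheme driven by the same noise, so pointwise guarantees for (SDI) do not pass automatically to algorithms. Three questions remain open.
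\begin{itemize}
\item In Theorem~\ref{thm:tail}, can the Hilbert--Schmidt norm in the coefficient of $\log(1/\delta)$ be replaced by the operator norm?
\item For gradient descent with Gaussian noise, how does the worst-case coefficient of $\log n$ depend on $\gamma L\in\,]0,1[$?
\item What is the smallest dimension in which Theorem~\ref{thm:euler} holds?
\end{itemize}

\appendix
\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Let $g=\nabla F_\mu(X_\mu)$, so that $g\in\partial F(X_\mu-\mu g)$. By monotonicity of $\partial F$,
\[
\ip{g-\zeta}{X_\mu-X}\ge\mu\ip{g-\zeta}g\ge-\frac\mu4\nr\zeta^2 .
\]
Let $\tau_R$ be the first time $s$ at which $\int_0^s\nr\zeta^2$ reaches $R$. Let $L_0$ be the Lipschitz constant of $\sigma$ in the state. It\^o's formula, localization and Gr\"onwall's lemma give
\[
\EE\nr{(X_\mu-X)(t\wedge\tau_R)}^2\le\tfrac12\mu R\,e^{L_0^2t}.
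\]
Since $\tau_R\to\infty$ a.s., $X_\mu(t)\to X(t)$ in probability, and hence a.s.\ along a sequence. For $\mu\le\mu_0$ we have $F_\mu\ge F_{\mu_0}$, and $F_{\mu_0}$ is continuous. Along this sequence, therefore, $\liminf F_\mu(X_\mu(t))\ge F_{\mu_0}(X(t))$. It remains to let $\mu_0\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $w(s)=(\bar B(t)+\bar B(s))^{-1}$. Then $w'=-\bar bw^2$ and $\int_0^tw\bar b=\log2$. Put
\[
J(s)=\frac{w(s)}2\nr{X(s)-\xs}^2+\int_0^sw\,F(X)-\frac12\int_0^sw\bar b,\qquad\mathcal N(s)=\int_0^sw\,\ip{X-\xs}{\sigma\,dW}.
\]
It\^o's formula and the two inequalities used for \eqref{eq:erg} give
\[
dJ\le d\mathcal N-\tfrac12w^2\bar b\,\nr{X-\xs}^2ds\le d\mathcal N-\tfrac12d\langle\mathcal N\rangle .
\]
The process $\exp(\mathcal N-\frac12\langle\mathcal N\rangle)$ is a nonnegative local martingale, so its expectation is at most $1$. Hence $\EE e^{J(t)}\le e^{J(0)}$, which is the claim.
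\end{proof}

\end{document}
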